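# The Differential Weight Cannot Vanish on a Slope: Lower Bounds for Differential Evolution with Large Populations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cauwet et al. propose to run differential evolution with population size $\lambda$ and differential weight $F=0.5\lambda^{-0.4}$. The classical variance criterion allows weights down to order $\lambda^{-1/2}$. We ask how small $F$ can be when the population has to travel.

For DE/rand/1 on a linear function, in dimension one or with crossover probability one, the critical weight has order one. If $F$ is below a small absolute constant, then for every $\lambda\ge4$, with probability at least $1-1/\log\lambda$, the population shrinks to a point after travelling at most $(\log\lambda)^{1+o(1)}$ initial widths. For fixed $F\in(1,2]$, a uniformly initialized population covers a distance $R$ in $O(\log R)$ generations, except with probability $O(e^{-c\lambda}\log R)$.

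For a fixed dimension and a fixed crossover probability in $(0,1)$, we prove a weaker lower bound, of order $1/\log\lambda$, for functions whose partial derivatives are bounded away from zero and infinity. Hence the proposed rule fails on the sphere, with probability tending to one, if every coordinate of the optimum lies outside the initial range.

**Keywords:** Differential Evolution, Parallelism, Premature Convergence

## 1. INTRODUCTION

The simplest way to parallelize differential evolution (DE) is to enlarge its population. The other parameters then have to be retuned. Cauwet et al. [4] observe that a larger population benefits from a smaller differential weight, fit a formula to this effect, and ask for its mathematical analysis. We show how far the weight can be lowered if the algorithm must remain able to leave its initialization box.

Section 1.1 recalls the algorithm, Section 1.2 defines the quantity we study, and Section 1.3 discusses earlier work. Section 2 determines the order of the critical weight on linear functions. Section 3 treats crossover in higher dimension. Logarithms are natural.

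### 1.1 Differential evolution with large populations

We study synchronous DE/rand/1 with binomial crossover [12], as in [4, Algorithm 1]. It minimizes $f$ using points $p_1,\dots,p_\lambda\in\mathbb R^D$, with $\lambda\ge4$. In each generation, independently for each $i$:

1. Three distinct indices $a,b,c\neq i$ are drawn uniformly. The mutant is $p_a+F(p_b-p_c)$.
2. The trial point takes one uniformly chosen coordinate from the mutant. Each other coordinate comes, independently, from the mutant with probability $Cr$ and from $p_i$ otherwise.
3. At the end of the generation, the trial point replaces $p_i$ if its value is smaller.

The rule in [4, Eq. 16] is $Cr=0.44$ and $F=0.5\lambda^{-0.4}$. It is offered for unimodal, well conditioned functions. It was tuned on a sphere whose optimum is the centre of the initialization box.

### 1.2 Progress on a slope

Let $f$ be linear, and suppose that $D=1$ or $Cr=1$. The numbers $x_i=-f(p_i)$ then follow the *line process*

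$$x_i(t+1)=\max\{x_i(t),\ x_a(t)+F(x_b(t)-x_c(t))\}.\tag{1}$$

On the one-dimensional sphere with the optimum to the right of the population, the positions follow (1) until a trial point passes the optimum.

Let $M_t=\max_i x_i(t)$. The *width* of the population is $M_t-\min_i x_i(t)$. The *advance* of the run is $A=\sup_t M_t-M_0$.

### 1.3 Critical weights and travelling fronts

**Choice of the weight.** Zaharie [13] computed the effect of mutation and crossover on the expected population variance, leaving selection aside. Her criterion for avoiding contraction is $F\ge\sqrt{(1-Cr/2)/\lambda}$. The rule of [4] satisfies it for large $\lambda$. Storn and Price [12] report from experience that weights below about $0.4$ are seldom effective.

It is known that DE can miss the optimum [9, 10]; see [11] for a survey of the theory. A finite advance on monotone functions is known for a Gaussian estimation-of-distribution algorithm [7]. We know of no earlier lower bound on the weight of DE/rand that stays positive as $\lambda\to\infty$.

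**Travelling fronts.** Process (1) resembles a branching random walk with selection [1, 3], except that it generates its own step law. The closest mathematical work is that of Bramson and Zeitouni [2], extended by Fang [6]. They show that a front with prescribed step laws has no long flat stretch in its tail.

The first part of Lemma 4 adapts their argument, including the cut of a convolution at the first steep point. Its second part is a modulus-of-continuity argument in the style of [8]. Section 3 bounds spread by progress, an idea of Dekking and Host [5]. We prove everything we need from these methods.

**Outline of this paper.**

- Theorem 1 shows that the line process collapses for all $F\le F_0$, with $F_0$ independent of $\lambda$.
- Theorem 2 shows that it advances exponentially fast for $1<F\le2$.
- Theorem 3 and Property 2 cover the crossover probability recommended in [4].

## 2. MATHEMATICAL ANALYSIS

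**THEOREM 1 (COLLAPSE).** *There are absolute constants $F_0,C>0$ with the following property. Let $\lambda\ge4$ and $0<F\le F_0$, and start the line process from any population in $[0,1]$. With probability at least $1-1/\log\lambda$, the width tends to zero and*
$$A\le C\log\lambda\,(\log\log\lambda)^4 .$$

**THEOREM 2 (ESCAPE).** *For each $F\in(1,2]$ there are an integer $K$ and $c>0$ with the following property. Suppose that at least a tenth of the initial population of the line process is $\le a$, and at least a tenth is $\ge a+s$, where $s>0$. Then for all $j\ge1$,*
$$\Pr(M_{Kj}\ge a+2^js)\ge1-jKe^{-c\lambda}.$$

Theorem 1 rests on a feedback loop. Steep population tails give small steps, and small steps make the tails steeper within $O(\log\lambda)$ generations. However, the leading individuals keep opening random gaps, so this loop alone loses a power of $\log\log\lambda$. We remove the loss by showing that mutation smooths these gaps (Lemma 4) and cannot die out before it has done so (Lemma 8).

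### 2.1 Sampling and takeover

Let $\mu_t$ be the empirical law of the population. Put $Q_t(x)=\mu_t((x,\infty))$ and $G_t=1-Q_t$. The symbols $\Pr,\mathbb E$ refer to the run. The symbols $P,E$ refer to auxiliary variables, with the run held fixed.

Let $X_t,Y_t,Z_t$, for $t\ge0$, be independent with laws $\mu_t$. The *step* is $\xi_t=F(Y_t-Z_t)$. Define
$$\tilde Q_t(x)=P(X_t+\xi_t>x),\quad \tilde G_t=1-\tilde Q_t,\quad G_t^+=G_t\tilde G_t,\quad Q_t^+=1-G_t^+.$$
Since the step is symmetric,
$$\tilde Q_t\ge Q_t/2,\qquad \tilde G_t\ge G_t/2.\tag2$$

**LEMMA 1.** *Let $h\ge4$. Given the run up to time $t$, with probability at least $1-\lambda^4e^{-ch^2}$ for an absolute $c>0$, we have for all $x$*
$$|Q_{t+1}(x)-Q_t^+(x)|\le h\sqrt{Q_t^+(x)G_t^+(x)/\lambda}+h^2/\lambda.\tag3$$

PROOF. The triple $(a,b,c)$ is an independent uniform triple conditioned on an event of probability at least $1-6/\lambda$. So $\lambda Q_{t+1}(x)$ is a sum of independent indicators whose mean is within $6$ of $\lambda Q^+_t(x)$. Its variance is at most $\lambda Q_t^+(x)G_t^+(x)+6$. Apply Bernstein's inequality. Both sides of (3) change only at the points $x_a+F(x_b-x_c)$, so a union bound over $\lambda^3+1$ values of $x$ suffices. □

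**LEMMA 2.** *A set contains $k\ge1$ individuals. Each other individual joins it independently with probability at least $pk/(\lambda-1)$, where $0<p\le1$. Then the new size $k'$ satisfies*
$$\mathbb E\,\frac{\lambda-k'}{k'}\le\frac{1-e^{-p}}p\cdot\frac{\lambda-k}k.$$

PROOF. We may assume that $k<\lambda$ and that all joining probabilities equal $\pi=pk/(\lambda-1)$. The left side is $(\lambda-k)(1-\pi)\mathbb E[1/(k+J)]$, where $J\sim\mathrm{Bin}(\lambda-k-1,\pi)$. Since $1-v^{1/k}\ge(1-v)/k$,
$$\mathbb E\frac k{k+J}=\int_0^1\mathbb E\,v^{J/k}\,dv\le\int_0^1e^{-(p-\pi)(1-v)}dv.$$
Conclude with $1-\pi\le e^{-\pi(1-v)}$. □

In the line process, Lemma 2 applies with $p=1/2$ to the individuals at or above a fixed level. The factor is then at most $e^{-0.239}$. This already gives an explicit bound.

**PROPERTY 1 (AN EXPLICIT RANGE).** *Start the line process in $[0,1]$. Suppose that $F<0.239$ and*
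$$\theta:=\frac{e^F\lambda^{2F/0.239}}{1-F/0.239}-1<1 .$$
*Then the width tends to zero almost surely, and $\mathbb EA\le\theta/(1-\theta)$. In particular, $\mathbb EA<2$ when $F=0.5\lambda^{-0.4}$ and $\lambda\ge10^5$.*

PROOF. Let $\tau$ be the first time at which all individuals are $\ge M_0$. Lemma 2 gives $\Pr(\tau>k)\le\lambda^2e^{-0.239k}$, hence $\mathbb E(1+F)^\tau\le1+\theta$.

The quantity $M_t-\min_ix_i(0)$ grows by a factor at most $1+F$ per generation. So $M_\tau-M_0$, which also bounds the new width, has expectation at most $\theta$ times the initial width. Restart at $\tau$ and sum. In the last case of the statement, $\theta<2/3$. □

PROOF OF THEOREM 2. Let
$$l_t=\min\{x:G_t(x)\ge1/10\},\qquad r_t=\max\{x:\mu_t([x,\infty))\ge1/10\}.$$
It suffices to show that $r_t-l_t$ doubles within $K$ generations, except with probability $Ke^{-c\lambda}$. We can then restart at the doubling time.

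Normalize $l_0=0$ and $r_0=1$. Since $1+F>2$, we can fix $k$ such that $K=k+20(k+1)2^k$ satisfies $6K+2<(1+F)^k$. By Lemma 1, we may assume that the first $K$ errors $\sup_x|Q_{t+1}-Q_t^+|$ are below any prescribed constant depending on $k$.

By (2), $G_{t+1}(0)\ge G_t(0)^2/3$ for $t<k$. Hence $G_t(0)\ge3\cdot30^{-2^t}$. Let $\pi_t$ be the mass at or above $(1+F)^t$ at time $t$. Taking $a,b$ in that group and $x_c\le0$ gives $\pi_{t+1}\ge\pi_t^2\,30^{-2^t}$. Thus $\pi_k\ge30^{-(k+1)2^k}$.

By (2) again, the mass at or above $(1+F)^k$ then grows by a factor at least $1.2$ per generation until it exceeds $1/2$. Therefore $r_K\ge(1+F)^k$.

On the other hand, $r_t-l_t<2$ implies $Q_t^+(r_t+4)\le4/10$, and so $l_{t+1}\le l_t+6$. If the spread stayed below $2$ up to time $K$, we would get $r_K\le6K+2$, a contradiction. □

### 2.2 Steep tails and tame steps

Until the last paragraph of Section 2, $\lambda$ is larger than an absolute constant and $F$ is smaller than one. The letters $c,C$ denote positive absolute constants, which may change from line to line. Put
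$$L=\log\lambda,\quad w=\lceil(\log L)^2\rceil,\quad n=\lfloor L/10\rfloor,\quad N=2\lceil2000L\rceil,\quad q_0=\tfrac1{500},\quad\eta=10^{-3}.$$

A variable $\xi$ is *$(\rho,\beta)$-tame* if, for all $u,v\ge0$,
$$P(\xi>u)\le2e^{-u/\rho},\qquad P(\xi>u+v)\le e^{\beta-v/\rho}P(\xi>u).$$

Let $b$ be a nondecreasing function on $[0,4w]$, possibly constant. A law with tail $Q$ is *$(b,B)$-steep at scale $r$* if
$$Q(x+dr)\le e^{b(d)-d}Q(x)+BQ(x)^2\qquad(x\in\mathbb R,\ 0\le d\le4w).\tag4$$

Both properties persist when their parameters increase. A law carried by an interval of length $r$ is $(5,25)$-steep at scale $r$. Besides constants, we use the concave functions
$$b_\beta(d)=\beta+\frac d2-\frac{d^2}{16w}=\beta+w-\frac{(4w-d)^2}{16w}.$$

**LEMMA 3.** *Let $5\le\beta\le w$, $s>0$ and $y\in\mathbb R$. Let $Y,Z$ be independent, where $Y$ has tail $Q$ and $Z$ has distribution function $G$. Assume that:*

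- *the law of $Y$ is $(b_\beta,25)$-steep at scale $s$, and $Q(y+js)\le4^{-j}$ for $j=1,\dots,2w$;*
- *$G(y-js)\le2^{1-j}$ for $j=1,\dots,w$, and $G(x-\beta s)\le e^{-\beta/2}G(x)$ for $x\le y$.*

*Then $F(Y-Z)$ is $(CFs,\beta)$-tame.*

PROOF. Take $y=0$, $\delta=4\beta s$ and $\gamma=e^{-\beta/2}$. We claim that $Q(x+\delta)\le\gamma Q(x)$ for $x\ge0$. If $Q(x)\le e^{-2\beta}$, this follows from (4) with $d=4\beta$. Otherwise it follows from $Q(x+\delta)\le4^{-\lceil2\beta\rceil}$. Also, $G(x-\delta)\le\gamma G(x)$ for $x\le0$.

Together with the assumed tail bounds, these inequalities give $Q(u),G(-u)\le Ce^{-cu/s}$ for $u\ge0$. The first tameness condition follows.

For the second, let $u\ge0$. Split the event $\{Y-Z>u+2\delta\}$ according to whether $Z\ge-u-\delta$. The first part has probability at most $\gamma\,EQ(Z+u+\delta)$. The second has probability at most
$$E\,G(\min\{Y-u-\delta,-u\}-\delta)\le\gamma\,EG(Y-u-\delta).$$
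Each bound is at most $\gamma P(Y-Z>u)$. Now iterate, using $2\gamma\le e^{-\beta/4}$. □

**LEMMA 4.** *There is an absolute constant $\rho_*>0$ with the following property. Let $\mu$ be $(b,B)$-steep at scale $r$, with $\beta=b(0)\ge5$ and $B\ge20$. Let $\xi$ be $(\rho_*r,2\beta)$-tame, with $P(\xi<-\eta r)\le\eta$. Let $X,X'$ have law $\mu$, with $X,X',\xi$ independent.*

*(a) The law of $\max\{X',X+\xi\}$ is $(b,\max\{0.9B,20\})$-steep at scale $r$.*

*(b) If $b=b_\beta$, then for $d\le4w-1$ the conclusion holds with $b_{\beta-\kappa}$ in place of $b$, where*
$$\kappa=\frac{E[\xi^2;\,0<\xi\le\eta r]}{50\,w\,r^2}.$$

PROOF. Take $r=1$. Write $Q,\tilde Q,Q^+$ for the tails of $X$, of $X+\xi$ and of the maximum. Fix $x$ and $d$. Let $q,\tilde q,q^+$ be the values of these tails at $x$, so that $q^+=q+(1-q)\tilde q$. Put $\omega(d)=e^{b(d)-d}$, abbreviated to $\omega$. Then $\omega\ge e^{-d}$, and $\omega(d-v)\le e^v\omega$ for $0\le v\le d$.

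Both claims are trivial if $q>1/20$ or $\omega>1.01$. We exclude these cases, so $d\ge\beta-1\ge4$. For $\rho_*$ small enough, tameness gives
$$E[e^{12\xi};\xi>\eta]\le\eta,\qquad P(\xi>u+d/2)\le e^{-2d}P(\xi>u)\quad(u\ge0).$$
Condition on $X$ and apply the second bound at $\max\{u,x-X\}$. For every $u\ge0$, we obtain
$$E[Q(x+d-\xi);\,\xi>u+d/2]\le e^{-2d}E[Q(x-\xi);\,\xi>u].\tag5$$
We bound $Q^+(x+d)$ by $E[Q(x+d)+Q(x+d-\xi)]$. Let $p=Q(x+\eta)$.

*Case 1: $p\le0.4q^+$.* Apply (4) from the base point $x+\eta$. It gives $Q(x+d-v)\le e^{\eta+v_+}\omega p+Bp^2$ for $v\le d/2$. Using (5) with $u=0$ for the remaining steps,
$$Q^+(x+d)\le2.01\,\omega p+2Bp^2+e^{-2d}\tilde q\le0.83\,\omega q^++0.32B(q^+)^2.$$
This proves both claims in this case.

*Case 2: $p>0.4q^+$.* Since $q\ge p$ and $\tilde q\ge(1-\eta)p$, we have $0.4q^+<q\le0.63q^+$. Define
$$u=\inf\{v\ge\eta:\ Q(x-v)>qe^{4v+2d}\}\in[\eta,\infty].$$
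For $\xi\le u$, we claim that
$$Q(x+d-\xi)\le\omega Q(x-\xi)+Bq^2\begin{cases}e^{2\xi_+},&\xi\le d,\\ e^{12\xi},&\xi>d.\end{cases}\tag6$$
If $0<\xi\le d$ and $Q(x-\xi)>e^\xi q$, apply (4) from the base point $x$. In all other cases apply it from $x-\xi$. When $d<\xi\le u$, the definition of $u$ and right-continuity give $Q(x-\xi)\le qe^{6\xi}$. This proves (6).

For $u<\xi\le u+d/2$, the definition of $u$ gives
$$Q(x+d-\xi)\le Q(x-u+d/2)\le2qe^{4u}\le2e^{-2d}Q(x-\xi).$$
Adding (5) and using $3e^{-2d}\le\omega$, we get
$$E[Q(x+d-\xi);\xi>u]\le\omega E[Q(x-\xi);\xi>u].$$
Combine this with (6) and with $Q(x+d)\le\omega q+Bq^2$:
$$Q^+(x+d)\le\omega(q+\tilde q)+2.01Bq^2\le\omega q^++(0.8B+1)(q^+)^2.\tag7$$
This proves (a).

For (b), we improve the estimate when $0<\xi\le\eta$. Put
$$q'=Q(x-\xi),\qquad \gamma=\frac{\xi^2}{16w},\qquad \alpha=\frac{\omega(d-\xi)}{\omega}\le e^\eta.$$
Then $\omega(d+\xi)=\omega e^{-2\gamma}/\alpha$.

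- If $q'\ge\alpha e^\gamma q$, the base point $x$ gives $Q(x+d-\xi)\le\omega e^{-\gamma}q'+Bq^2$.
- Otherwise $q'\le e^{2\eta}q$, and the base point $x-\xi$ gives $Q(x+d)\le\omega e^{-\gamma}q+Bq'^2$.

In both cases,
$$Q(x+d)+Q(x+d-\xi)\le\omega\big(q+q'-(1-e^{-\gamma})q\big)+2e^{4\eta}Bq^2.$$
The constant $2.01$ in (7) remains valid. Since $(1-e^{-\gamma})q\ge\xi^2q^+/(50w)$, its linear term decreases by at least $\omega\kappa q^+$. □

### 2.3 The two ends of a finite population

We now follow the process over an *epoch*, consisting of the times $0\le t\le L^2$. We rescale so that the initial width is $1$. Define
$$y_t=\min\{x:Q_t(x)\le q_0\},\qquad z_t=\sup\{x:G_t(x)\le e^{-3w}\},\qquad\Pi_{k,t}=\prod_{j=k}^{t-1}\tilde G_j.$$
The sequence $y_t$ is nondecreasing, $z_t\le y_t$, and each $\Pi_{k,t}$ is a nondecreasing function.

**LEMMA 5.** *With probability at least $1-CL^5e^{-w}$, the following hold throughout the epoch.*

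*(i) Inequality (3) holds with $h=L$. In particular,*
$$|Q_{t+1}-Q_t^+|\le L^{-2}\min\{Q_t^+,G_t^+\}+L^4/\lambda.\tag8$$

*(ii) For $k\le t$, we have $G_t(z_k-)\le e^{-2w}\Pi_{k,t}(z_k-)$.*

*(iii) Let $\rho\in[e^{-L^3},e^{L^3}]$ be a power of $2$. If $\xi_k$ is $(\rho,w)$-tame for $(t-30w)_+\le k<t$, then at time $t$ at least $e^{5w}$ individuals lie within $140\rho w+\mathbf 1_{t<30w}$ of $M_t$.*

PROOF. Part (i) is Lemma 1.

For (ii), fix $k$ and write $z=z_k$. For $t\ge k$, the conditional expectation of $G_{t+1}(z-)$ is at most $(1-6/\lambda)^{-1}G_t(z-)\tilde G_t(z-)$. So the ratio $G_t(z-)/\Pi_{k,t}(z-)$, with $0/0=0$, has expectation at most $2e^{-3w}$. Apply Markov's inequality.

For (iii), fix $t$ and $\rho$. Put $a=(t-30w)_+$, $m=e^{5w}$ and $\zeta_a=M_a$. Let $\zeta_{k+1}$ be the smallest $x\ge\zeta_k$ with $\lambda\tilde Q_k(x)\le2m$. Set
$$\Phi_k=\sum_{i:\,x_i(k)>\zeta_k}e^{(x_i(k)-\zeta_k)/(2\rho)}.$$
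A $(\rho,w)$-tame step satisfies
$$Ee^{\xi/(2\rho)}\le3,\qquad E[e^{(\xi-u)/(2\rho)};\xi>u]\le(1+e^w)P(\xi>u)\quad(u\ge0).$$
Use the first bound for base individuals above $\zeta_{k+1}$ and the second for the others. The law of a trial point is at most twice the law of $X_k+\xi_k$. Hence, whenever $\xi_k$ is tame,
$$\mathbb E[\Phi_{k+1}\mid\text{past}]\le7\Phi_k+4(1+e^w)m.$$
Since $\Phi_a=0$, the probability that all these steps are tame and $\Phi_t>e^{70w}$ is at most $e^{-w}$. When $\Phi_t\le e^{70w}$, we have $M_t\le\zeta_t+140\rho w$. There are three cases.

- If $\zeta_t>M_a$, apply (8) at the last increase of $\zeta$. It shows that at least $m$ individuals are $\ge\zeta_t$.
- If $\zeta_t=M_a$ and $t\ge30w$, Lemma 2 gives the same conclusion, except with probability $2me^{-0.239\cdot30w}\le e^{-w}$.
- If $\zeta_t=M_a$ and $t<30w$, all individuals are $\ge\zeta_t-1$.

A union bound finishes the proof. □

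Call the epoch *good* if (i)–(iii) hold. **From here through Lemma 9, we assume a good epoch, and all arguments are deterministic.**

We use two scales. Let $u_t$ be the smallest scale $\ge e^{-L^3}$ at which $\mu_t$ is $(w,25)$-steep. Let $v_0=1$. For $t\ge1$, let $v_t$ be the smallest $v\ge0$ such that
$$y_t-y_{t-1}\le2v,\qquad Q_t(y_t+jv)\le q_04^{-j}\quad(j=1,\dots,2w).\tag9$$
Both scales are at most $(1+F)^t$. Put $V_t=\max\{v_k:(t-N)_+\le k\le t\}$.

**LEMMA 6.** *Let $s>0$ satisfy $s\ge V_T$. For all $x\le y_T$,*
$$G_T(x-Cs)\le\tfrac12G_T(x)+\lambda^{-1/2},\qquad G_T(x-Cws)\le e^{-w}G_T(x).$$

PROOF. Measure lengths in units of $s$. If $T\le N$, the initial width is then at most $1$. Iterating (8) gives, for $0\le t-k\le N$,
$$|G_t-G_k\Pi_{k,t}|\le(C/L)\,G_k\Pi_{k,t}+L^6/\lambda.\tag{10}$$
By (2), we also have
$$\Pi_{k,k+N/2}(y_k-)\le(1-q_0/2)^{N/2}<1/\lambda.\tag{11}$$

Take $(T-N/2)_+\le t\le T$ and $x\le y_t$, and put $a=(t-N/2)_+$. We claim that
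$$G_t(x-3)\le(1-q_0/2)G_t(x)+3L^6/\lambda.$$
Suppose first that $x<y_a+1$. If $a=0$, the left side vanishes. If $a>0$, the claim follows from (10) and (11).

Otherwise, let $k\in[a,t)$ be largest with $y_k+1\le x$. Then $x-3<y_k$. So $G_k(x-3)\le1-q_0$, whereas $G_k(x)\ge1-q_0/4$. The claim follows from (10), because $\Pi_{k,t}$ is nondecreasing.

A bounded number of iterations proves the first inequality of the lemma, at all these times $t$. Iterating that inequality $5w$ times gives $z_t\ge y_t-C'w$ for an absolute constant $C'$.

For the second inequality, put $a=(T-N/2)_+$ and $g=G_T(x-C'w-3)$. If $x<y_a$, then $g=0$: this is immediate for $a=0$, and follows from Lemma 5(ii) and (11) for $a>0$.

Otherwise, let $k\le T$ be largest with $y_k\le x$. Then $x\le y_k+2$. Lemma 5(ii) and (10) give
$$g\le e^{-2w}\Pi_{k,T}(y_k)\le2e^{-2w}\big(G_T(x)+L^6/\lambda\big).$$
Since $g$ is zero or at least $1/\lambda$, it follows that $g\le4e^{-2w}G_T(x)$. □

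**LEMMA 7.** *Each step $\xi_t$ is $(CF(u_t+V_t),w)$-tame. Moreover, if $F$ is below a suitable absolute constant,*
$$u_T\le C\Big(4^{-T/N}+e^{-L^3}+F\max_{t<T}4^{-(T-t)/N}v_t\Big),\tag{12}$$
*where an empty maximum is zero.*

PROOF. The first assertion follows from (9), Lemma 6 and Lemma 3 with $\beta=w$.

For the second, we first show that $u_T\le r$, where
$$r=C_1\Big(F\max_{(T-N)_+\le t<T}(u_t+V_t)+e^{-L^3}+\mathbf 1_{T<N}\Big)$$
and $C_1$ is a large absolute constant.

If $T\ge N$, start at time $T-N+30w$. Like every empirical law of $\lambda$ points, the population is then $(w-1,\lambda)$-steep at scale $r$. If $T<N$, start at time $0$, when it is $(w-1,25)$-steep at scale $r$.

For $C_1$ large, all steps from the starting time to $T-1$ satisfy the hypotheses of Lemma 4. Also, Lemma 5(iii) places at least $e^{5w}$ individuals within $wr/2$ of the maximum, at every time from the starting time to $T$.

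Suppose that $\mu_t$ is $(\beta,B)$-steep at scale $r$, with $w-1\le\beta\le w$. By Lemma 4(a), the tail $Q_t^+$ satisfies (4) with $B'=\max\{0.9B,20\}$. To transfer this to $Q_{t+1}$, we need only consider $d>\beta$ and $Q_{t+1}(x+dr)>0$. Then $q:=Q_{t+1}(x)\ge e^{5w}/\lambda$, so $L^4/\lambda\le L^{-2}e^{-4w}q$. Applying (8) at $x$ and at $x+dr$ yields
$$Q_{t+1}(x+dr)\le(1+10L^{-2})\big(e^{\beta-d}q+B'q^2\big).$$
By time $T$, the parameter $\beta$ has increased by less than $1$, and $B$ is at most $25$. Hence $u_T\le r$.

Let $H_T$ be the bracket in (12). For $(T-N)_+\le t<T$, we have $H_t\le4H_T$ and $V_t\le16\max_{k<T}4^{-(T-k)/N}v_k$. If $8C_1F\le1$, induction gives $u_T\le32C_1H_T$. □

### 2.4 Mutation does not die out abruptly

We need two simple facts. First, by (2) and (8), a tail mass between $\lambda^{-1/2}$ and $q_0$ grows by a factor at least $1.4$ per generation. Thus
$$Q_t(x)\ge e^{-\ell}\ \text{ and }\ \ell\le L/2\quad\Longrightarrow\quad y_{t+k}>x\ \text{ for }k\ge3\ell.\tag{13}$$
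Second, suppose that $a=y_{t+1}-y_t>0$. Then
$$q_0<Q_{t+1}(y_t+2a/3)\le2Q_t(y_t+a/3)+P(\xi_t>a/3)+o(1).$$
Since $G_t(y_t)\ge1-q_0$ and $F\le1$, this implies
$$P(Y_t-Z_t>a/3)\ge q_0/4.\tag{14}$$

**LEMMA 8.** *Suppose that $F\ge w^{-2}$ and $y_{t+1}-y_t\ge g>0$. If $t-n/2\le T_0\le t+L(\log w)^2$ and $0\le T_0\le L^2-n$, then*
$$y_{T_0+n}-y_{T_0}\ge gL^{3/4}.$$

PROOF. For a real variable $S$, put $S[\ell]=\min\{x:P(S>x)\le e^{-\ell}\}$. Say that $S$ *rises by $a$ on $(h,H)$* if $S[H]-S[h]\ge a$.

*Step 1: independent sums.* Let $S=A_1+\dots+A_m+R$ have independent terms. Suppose that every $A_i$ rises by $a$ on $(h,H)$, where $H\ge h\ge8$. We claim that
$$S\text{ rises by }ma/2\text{ on }(mh/4,\,2mH).\tag{15}$$
Let $x=S[mh/4]$. The probability that at least $m/2$ indices satisfy $A_i>A_i[h]$ is at most $2^me^{-mh/2}\le\frac12e^{-mh/4}$. On the other hand, $P(S\ge x)\ge e^{-mh/4}$. So there is a fixed set $I$ with $|I|\ge m/2$ such that
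$$P\Big(R+\sum_{i\notin I}A_i\ge x-\sum_{i\in I}A_i[h]\Big)\ge2^{-m-1}e^{-mh/4}.$$
Independently, with probability at least $e^{-mH}$, we have $A_i\ge A_i[H]$ for all $i\in I$. Hence $P(S\ge x+ma/2)>e^{-2mH}$, which proves (15).

*Step 2: comparison with the population.* For a time $s$ and $k\le n$, let $S=X_s+\xi_s+\dots+\xi_{s+k-1}$. By (2), $\tilde Q_j\le Q_j^+\le3\tilde Q_j$. Iterating (8) therefore gives
$$\tfrac12P(S>x)-L^5/\lambda\le Q_{s+k}(x)\le4^k\big(P(S>x)+L^4/\lambda\big).$$
Consequently, for $0<\ell\le L/2$,
$$X_{s+k}[\ell]\le S[\ell+2k+1],\qquad X_{s+k}[\ell+1]\ge S[\ell].\tag{16}$$

Suppose that $X_s$ rises by $a$ on $(h,2h)$, where $10^7\le h\le L/100$. Applying (15) with the single term $X_s$, and then (16), shows that
$$X_{s+k}\text{ rises by }a/2\text{ on }(h/8,6h)\qquad(0\le k\le h/20).\tag{17}$$
Now let $1\le m\le h/20$, with $mh\le L/100$. Apply (15) to the terms $FY_s,\dots,FY_{s+m-1}$, using (17). By (16), $X_{s+m}$ rises by $mFa/4$ on $(mh/64,16mh)$. This range consists of ten dyadic bands, so
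$$X_{s+m}\text{ rises by }a'\text{ on }(h',2h'),\quad\text{with}\quad\frac{mh}{64}\le h'\le8mh,\quad\frac{a'}{h'}\ge\frac F{320}\cdot\frac ah.\tag{18}$$

*Step 3: a first rise.* By (14), there is a point $l$ such that $\mu_t$ gives mass at least $q_0/12$ to each of $(-\infty,l]$ and $[l+g/3,\infty)$.

By (2) and (8), the mass below $l+g/3$ then decreases geometrically, up to negligible errors. The mass at or below $l$ stays above a positive constant for any bounded number of generations. Hence, for some absolute constants $k$ and $H$, the variable $-FZ_{t+k}$ rises by $Fg/3$ on $(10^8,H)$.

Apply (15) with this single term, then (16), and choose a dyadic band. We find that $X_{t+k+1}$ rises by $cFg$ on some $(h,2h)$ with $10^7\le h\le C$.

*Step 4: one cycle.* Put $\varepsilon=10^{-6}$. While $h<\varepsilon L$, apply (18) with
$$m=\min\{\lfloor h/20\rfloor,\ \lceil64\varepsilon L/h\rceil\}.$$
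Each application gives $\min\{h^{3/2},\varepsilon L\}\le h'\le520\varepsilon L$. So there are $O(\log w)$ applications, and they take at most $\varepsilon L$ generations in total. We end with a rise $a$ on $(h,2h)$, where
$$\varepsilon L\le h\le520\varepsilon L,\qquad a/h\ge g\,e^{-C(\log w)^2}.$$
Wait $\lfloor h/20\rfloor$ further generations. By (17) and (13), the quantile $y$ then increases by at least $a/2$ within $19h$ generations.

Put $\chi=e^{-C(\log w)^2}$, with a larger $C$. We have shown that $y$ increases by at least $g\chi L$ during $[t,t+n/2]$. We have also shown that $y_{t'+1}-y_{t'}\ge g\chi$ for some $t'\in[t+cL,t+n/2]$.

*Step 5: repetition.* After $O((\log w)^2)$ cycles, possibly none, a cycle starts in $[T_0,T_0+n/2]$. It increases $y$ by at least $gL\,e^{-C(\log w)^4}$ before time $T_0+n$. This exceeds $gL^{3/4}$, because $\log w=O(\log\log L)$. □

### 2.5 Contraction

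**LEMMA 9.** *If $F$ is below a suitable absolute constant, then $v_t\le\sigma_t:=w^22^{-t/N}$ throughout a good epoch.*

PROOF. The claim holds at time $0$. Assume it for all $t<T$. Since $F$ is small, Lemma 7 gives $u_t\le\sigma_t/40$ for $t\le T$. It also shows that $\xi_t$ is $(CF\sigma_t,w)$-tame for $t<T$. In particular,
$$Q_T(y_{T-1}+\tfrac32\sigma_{T-1})\le q_0/2+P(\xi_{T-1}>\tfrac12\sigma_{T-1})+o(1)\le q_0.$$
Thus $y_T-y_{T-1}\le2\sigma_T$. It remains to prove the tail bounds in (9).

Put $r=\sigma_T/20$ and $T_0=(T-n)_+$, so that $u_{T_0}\le r$. For $F$ small enough, tameness and symmetry give
$$P(|\xi_t|>\eta r)\le q_0/10\qquad(T_0\le t<T).\tag{19}$$

*An auxiliary evolution.* Let $\hat\mu_{T_0}=\mu_{T_0}$. Let $\hat\mu_{t+1}$ be the law of $\max\{\hat X',\hat X+\hat\xi_t\}$, where $\hat\xi_t=F(\hat Y-\hat Z)$. The four variables are independent. The variables $\hat X,\hat X',\hat Y$ have law $\hat\mu_t$, and $\hat Z$ has distribution function
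$$\Gamma_t=\frac{(G_t-2\lambda^{-1/2})_+}{1-2\lambda^{-1/2}}.$$
By Lemma 6, $\Gamma_t(x-Cr)\le\Gamma_t(x)/2$ for $x\le y_t$ and $T_0\le t<T$.

Let $e_t$ be the supremum distance between the distribution functions of $\hat\mu_t$ and $\mu_t$. Lemma 5(i) gives $e_{t+1}\le3e_t+2L\lambda^{-1/2}$. Hence $e_t\le\lambda^{-1/4}$ up to time $T$.

Suppose that $\hat\mu_t$ is both $(w,25)$-steep and $(b_{\beta_t},25)$-steep at scale $r$, with $5\le\beta_t\le w$. By (9), its mass above $y_t+j\sigma_t$ is at most $4^{-j}$ for $j\le2w$. So Lemma 3 shows that $\hat\xi_t$ is $(CFr,\beta_t)$-tame. By (19), $P(\hat\xi_t<-\eta r)\le\eta$.

For $F$ small, Lemma 4 therefore applies. It shows that $\hat\mu_{t+1}$ has both steepness properties, with
$$\beta_{t+1}=\max\{5,\beta_t-\kappa_t\},\qquad\kappa_t=\frac{E[\hat\xi_t^2;\,0<\hat\xi_t\le\eta r]}{50wr^2}.$$
For $d>4w-1$, the second property follows from the first, because $b_5(d)\ge w$ there. We can always start with $\beta_{T_0}=w$. We now show that $\beta_T=5$ can be achieved.

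*Case 1: $u_{T_0}\le r/w$.* This includes $T_0=0$. For $5\le d\le4w$,
$$Q_{T_0}(x+dr)\le e^{-3w}Q_{T_0}(x)+25Q_{T_0}(x)^2.$$
Since $b_5(d)-d\ge-3w$, we can start with $\beta_{T_0}=5$.

*Case 2: $u_{T_0}>r/w$.* Then $T=T_0+n$. In (12) at time $T_0$, the first two terms and the term with $t=0$ are $O(r/w^2)$. So some $t\in[1,T_0)$ satisfies
$$F\,4^{-(T_0-t)/N}v_t\ge cr/w.$$
Since $v_t\le40r\,2^{(T_0-t)/N}$, we obtain
$$F\ge c/w,\qquad T_0-t\le CL\log w,\qquad v_t\ge cr/w.$$
By the minimality of $v_t$, either $y_t-y_{t-1}>v_t$ or $Q_t(y_t+v_t/2)\ge e^{-3w}$. In the latter case, apply (13). In both cases, some increment of $y$ at a time in $[t-1,t+9w]$ is at least $r/w^3$. Lemma 8 now gives
$$y_T-y_{T_0}\ge rL^{3/4}/w^3.$$
By (14), (19) and the bound on $e_k$, we have $\kappa_k\ge cF^2(y_{k+1}-y_k)^2/(wr^2)$. The Cauchy–Schwarz inequality yields
$$\sum_{k=T_0}^{T-1}\kappa_k\ge cL^{1/2}/w^9\ge w.$$
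So $\beta_T=5$ in this case too.

*Conclusion.* Let $\hat Q_T$ be the tail of $\hat\mu_T$. For $x\ge y_T$, we have $\hat Q_T(x)\le2q_0$. Inequality (4) with $d=20$ gives
$$\hat Q_T(x+\sigma_T)\le(e^{-5}+50q_0)\hat Q_T(x)\le\hat Q_T(x)/9.$$
Hence $Q_T(y_T+j\sigma_T)\le2q_09^{-j}+\lambda^{-1/4}\le q_04^{-j}$ for $j=1,\dots,2w$. □

PROOF OF THEOREM 1. In a good epoch, Lemmas 7 and 9 show that $\xi_t$ is $(CF\sigma_t,w)$-tame. The step equals $F$ times the width with probability at least $\lambda^{-2}$, so the width is at most $CL\sigma_t$. Also, $y_t-y_0\le2\sum_k\sigma_k\le CLw^2$.

Thus a good epoch advances the maximum by at most $CLw^2$ initial widths, and it at least halves the width. In any epoch, both the advance and the final width are at most $e^{L^2}$ initial widths.

Divide the run into consecutive epochs. Given the past, each fails to be good with probability at most $p=CL^5e^{-w}$. A population of width zero never moves, and we count its epochs as good. The number $f_j$ of failures among the first $j$ epochs is dominated, jointly in $j$, by the partial sums of independent Bernoulli($p$) variables. The averages of these variables form a backward martingale, so Doob's inequality gives
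$$\Pr\big(f_j>j/(4L^2)\text{ for some }j\big)\le4L^2p\le1/L.$$
Outside this event, the width after $j$ epochs is at most
$$2^{-(j-f_j)}e^{L^2f_j}\le e^{-0.4j}.$$
If epoch $j$ is a failure, the same expression bounds its advance. Otherwise its advance is at most $CLw^2e^{-0.4(j-1)}$. Summing gives $A\le CLw^2$.

This proves the theorem for $\lambda\ge\lambda_0$, an absolute constant. For the finitely many smaller $\lambda$, decrease $F_0$ until Property 1 gives $\Pr(A>1)\le1/\log\lambda$, and increase $C$. □

## 3. CROSSOVER AND THE SPHERE FUNCTION

With $Cr<1$ and $D\ge2$, the objective values no longer follow (1). A shorter argument gives a weaker bound, which still excludes every polynomial decay of $F$.

**THEOREM 3 (CONFINEMENT).** *Fix $D$, $0<Cr<1$ and $\alpha>0$. There are $c,C>0$, depending only on these parameters, with the following property. Let $f\in C^1(\mathbb R^D)$ satisfy $\alpha\le-\partial_jf\le1$ everywhere, for all $j$. Start DE in $[0,1]^D$, with $F\le c/\log\lambda$. Then*
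$$\mathbb E\sup_{t,i}\operatorname{dist}_\infty\big(p_i(t),[0,1]^D\big)\le CF\log\lambda.$$

PROOF. Let $d_t$ be the $\ell^\infty$ diameter of the population. Let $B_t$ and $W_t$ be its best and worst values. In generation $t$, each face of the bounding box moves outwards by at most $Fd_t$. Put $k=\lceil C_0\log\lambda\rceil$, with $C_0$ chosen below. Take $c$ small enough that $Fk\le1/4$. Then $d_{t+s}\le2d_t$ for $s\le k$.

*Spread causes progress.* Choose a coordinate whose range is $d_t$. A trial point takes exactly this coordinate from the mutant with probability $p'=(1-Cr)^{D-1}/D$.

Suppose that at least half of the individuals are at or below the midpoint of the range. With probability at least $1-e^{-p'/2}$, one of them makes such a trial with the top individual as $p_a$. Otherwise, with probability at least $p'/2$, the bottom individual makes such a trial with $p_a$ above the midpoint.

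In both cases the coordinate increases by at least $d_t/4$, so $f$ decreases by at least $\alpha d_t/4$. Hence, for some $c_1>0$,
$$\mathbb E[W_t-B_{t+1}]\ge c_1\mathbb Ed_t.\tag{20}$$

*The worst value catches up.* At time $t+s$, consider the individuals with value at most $B_t+2sFDd_t$. These sets increase with $s$, for $s\le k$. An individual joins if it picks a member as $p_a$ and takes every coordinate from the mutant. So Lemma 2 applies with $p=Cr^{D-1}$.

Given $\varepsilon>0$, choose $C_0$ so that the set at time $t+k$ is the whole population with probability at least $1-\varepsilon$. Since always $W_{t+k}\le B_t+Dd_t$,
$$\mathbb E[W_{t+k}-B_t]\le D(2kF+\varepsilon)\,\mathbb Ed_t.\tag{21}$$

*Summation.* Combine (20) at time $t$ with (21) at time $t+1$. For $\varepsilon$ and $c$ small,
$$\mathbb E[W_t-W_{t+k+1}]\ge\tfrac12c_1\mathbb Ed_t.$$
Let $S_J=\sum_{j<J}\mathbb Ed_{j(k+1)}$. Up to time $J(k+1)$, the expected maximal distance from $[0,1]^D$ is at most $2F(k+1)S_J$. Telescoping gives
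$$\tfrac12c_1S_J\le\mathbb E[W_0-W_{J(k+1)}]\le D\big(1+2F(k+1)S_J\big).$$
For $c$ small, this implies $S_J\le4D/c_1$. Let $J\to\infty$. □

**PROPERTY 2 (THE RULE $F=0.5\lambda^{-0.4}$ ON THE SPHERE).** *Fix $D$ and a point $x^*$ with $x_j^*\notin[0,1]$ for every $j$. Run DE on $\|x-x^*\|^2$ from any population in $[0,1]^D$, with $Cr=0.44$ and $F=0.5\lambda^{-0.4}$. For every fixed $h>0$, the probability that an individual ever leaves $[-h,1+h]^D$ is $O(\lambda^{-0.4}\log\lambda)$.*

PROOF. After reflecting coordinates and decreasing $h$, we may assume that $x_j^*\ge1+3h$ for all $j$. Extend each summand of the sphere function affinely outside $[-2h,1+2h]$. Up to a positive factor, the resulting function satisfies the hypothesis of Theorem 3.

For large $\lambda$, trial points made from $[-h,1+h]^D$ lie in $[-2h,1+2h]^D$. So the two runs coincide until an individual leaves the smaller box. Apply Markov's inequality. □

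## 4. CONCLUSION

On linear functions, with $D=1$ or $Cr=1$, the weight that DE/rand/1 needs in order to travel has order one. The variance criterion, which omits selection, is too low by a factor of order $\sqrt\lambda$. Below $F_0$, covering $R$ initial widths with a fixed positive probability requires, for large populations, a size of at least $\exp(R^{1-o(1)})$.

**Parametrization for large population sizes.** Our results do not contradict the experiments of [4], in which the initial population surrounds the optimum. They show that unimodality and good conditioning do not suffice for the rule proposed there. On a sphere whose optimum is outside the box in every coordinate, its probability of success tends to zero as processors are added. In dimension one, Theorem 1 shows that no rule with $F\to0$ can reach optima farther than $(\log\lambda)^{1+o(1)}$ widths away, except with vanishing probability.

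**Further work.** The constant $F_0$ produced by our proof is extremely small, and we have not computed it. Only Property 1 gives numerical information at practical population sizes. We have not shown that a single sharp threshold lies between $F_0$ and $1$. For $D\ge2$ and $0<Cr<1$, it remains open whether the bound $c/\log\lambda$ can be replaced by a constant.
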